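\documentclass[aps,pra,11pt,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\allowdisplaybreaks

\begin{document}

\title{Hardness of approximating the energy-constrained quantum reading capacity under the exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Singh, Huang, and Wilde recently gave efficiently computable bounds on the energy-constrained quantum reading capacity. We show that, under the randomized exponential time hypothesis (ETH), every such bound is essentially trivial in the worst case. On inputs of size $N$, no polynomial-time algorithm can tell whether the capacity is $O(\log\log\log N)$ or at least $(1-\varepsilon)\log|B|=\Theta(\log N)$, where $|B|$ is the output dimension. Under randomized Gap-ETH, no polynomial-time algorithm approximates the capacity of $K$ channels within a factor $o(\log K)$. These results hold already for deterministic classical channels that report their own input. For that class we prove that the capacity has a single-letter formula and is attained non-adaptively; the only quantum ingredient is the Hamiltonian. The results also hold for the standard single-cell achievable rate, and for measurement channels with no energy constraint. For classical channels that report their input, we give semidefinite programs whose sizes match the lower bounds: $N^{2^{O(1/\eta)}}$ for a factor $\eta\log K$, and $N^{O(\eta^{-2}\log N)}$ for an additive error $\eta\log K$. With no complexity assumption, we construct sets of channels of capacity at most $14$ bits on which both converses of Singh, Huang, and Wilde are at least $(1-o(1))\log K$.
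\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Quantum reading is the task of recovering a message that has been stored as a sequence of quantum channels, each drawn from a known set~\cite{Pir11,PLGMB11}. The reader sends probes through the channels and decodes from what comes back. Das and Wilde~\cite{DW19} defined the reading capacity for readers who may process their quantum memory between probes. In physical applications the probes are also subject to an energy budget.

Singh, Huang, and Wilde~\cite{SHW26} recently studied how to evaluate this energy-constrained capacity. They proved a converse based on the Belavkin--Staszewski relative entropy, which can be approximated by a semidefinite program. For achievability they proposed a see-saw search for the best single-cell rate, that is, the rate obtained by giving every cell the same probe. They describe this rate as not efficiently computable, but do not prove a hardness result. For jointly classical--quantum channels they gave a second converse. It is tight when there is no energy constraint, which recovers a theorem of Pascual Abraldes and Winter~\cite{PW26}.

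With an energy constraint their bounds need not meet, even for jointly classical--quantum channels. One may hope that another divergence, a larger semidefinite program, or a better search would bring them close together. This paper asks how close efficiently computable bounds of any kind can come.

Hardness results are known for other capacities. Computing the Holevo capacity of a channel is NP-hard~\cite{BS07}. Estimating the minimum output entropy within an additive constant is hard under the exponential time hypothesis~\cite{HM13}. A recent preprint shows that the quantum capacity is uncomputable~\cite{Xiao26}. In those problems the sender optimizes over quantum inputs. The encoder in quantum reading only chooses a classical letter, and the reader must prepare a probe without being told that letter.

\subsection{Summary of results}

We work with sets of classical channels whose output includes a copy of the input, and we call such sets \emph{transparent}. They are jointly classical--quantum. For every Hamiltonian, their energy-constrained reading capacity has a single-letter formula and is achieved non-adaptively (Proposition~\ref{prop:formula}). If the Hamiltonian is diagonal, the formula is a linear program in the Shannon capacities of some classical channels.

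Our main result, Theorem~\ref{thm:main}, shows that a non-diagonal Hamiltonian makes this capacity almost impossible to estimate. Let $K$ be the number of channels, $|B|$ their output dimension, and $N=K|B|$. The capacity of a transparent set lies between $0$ and $\log|B|$. Fix $\varepsilon>0$ and consider the task of distinguishing a capacity of at least $(1-\varepsilon)\log|B|$ from a small one. We obtain the following lower bounds, where ETH is the exponential time hypothesis, Gap-ETH is its gap version, and both are assumed for randomized algorithms.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Assumption & Small capacity & Running time excluded\\
\hline
ETH & $O(\log\log\log N)$ & every polynomial in $N$\\
ETH & $2\log\log N$ & $N^{\log N/(\log\log N)^{C}}$\\
Gap-ETH & $2\log s+12$, with $s$ a large constant & $N^{cs}$\\
\hline
\end{tabular}
\end{center}
Here $c,C>0$ are constants, and the hard instances have $\log|B|=\Theta(\log N)$. Thus, under Gap-ETH, every polynomial-time converse is nearly $\log|B|$ on some sets of bounded capacity. Every polynomial-time achievable rate stays bounded on some sets of capacity nearly $\log|B|$. The same conclusions hold for the single-cell rate, and for measurement channels with no energy constraint.

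For transparent sets these lower bounds are essentially optimal. Theorem~\ref{thm:types} approximates the capacity within a factor $18\log(2K)/\log s$ by a semidefinite program with at most $K^s$ constraints. Theorem~\ref{thm:quasi} achieves an additive error $\eta\log K$ with $N^{O(\eta^{-2}\log N)}$ constraints.

The construction also gives an unconditional example (Proposition~\ref{prop:example}). Its capacity is at most $14$ bits, while both converses of~\cite{SHW26} are at least $(1-o(1))\log K$.

The idea is to let the energy constraint act as an uncertainty principle. Each letter $x$ comes with a subset $G_x$ of a small universe. The channel measures a list of elements of the universe, and it releases a long label of $x$ only if all of them lie in $G_x$. Our Hamiltonian allows a low-energy probe to confine the list to any half of the universe, but not to a noticeably smaller set. The capacity is therefore large if many of the sets share a half, and small if no few sets with different labels come close to doing so.

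Two ingredients of the reduction come from earlier work. Encoding a formula by the satisfying assignments of random lists of clauses goes back to~\cite{FGLSS96,Zuc96}, and our parameters follow Chalermsook et al.~\cite{CCK17}. Certifying that a state is spread out by its overlap with the uniform superposition is familiar from unentangled quantum proofs~\cite{BT09,CD10}. Here we build that test into a Hamiltonian, where it has to work for entangled probes, and we convert an intersection gap into a capacity gap that holds against all adaptive readers.

\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation and states the complexity assumptions. Section~\ref{sec:capacity} determines the reading capacity of transparent sets. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:sdp} gives the matching semidefinite programs. Section~\ref{sec:example} contains the unconditional example.

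\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Information quantities}

We write $\log$ for the binary logarithm, $[n]=\{1,\ldots,n\}$, $S$ for entropy, and $D$ for the Umegaki relative entropy. A classical channel $W$ assigns a distribution $W^x=W(\cdot|x)$ to each $x\in\cX$. A \emph{prior} is a distribution $p$ on $\cX$, and $pW=\sum_xp(x)W^x$. The mutual information is
\begin{equation}\label{eq:mi}
I(p,W)=\sum_xp(x)D(W^x\Vert pW)=\min_\tau\sum_xp(x)D(W^x\Vert\tau).
\end{equation}
It is nonnegative and concave in $p$.

We use two bounds of Hoeffding~\cite{Hoe63}. For $g\in[0,1]$ and $t\ge0$,
\begin{equation}\label{eq:hoeffding}
1+g(e^t-1)\le e^{gt+t^2/8},\qquad
\Pr\!\left[\operatorname{Bin}(\ell,\tfrac12)\le(\tfrac12-t)\ell\right]\le e^{-2t^2\ell}.
\end{equation}

\subsection{Complexity assumptions}

Algorithms for decision problems may be randomized, with error probability at most $1/3$. A formula is a conjunction of clauses, each with three literals, not necessarily distinct. For $\delta\in(0,1)$, let $\mathrm{SAT}_\delta$ be the following problem: given a formula with $m$ clauses, decide whether it is satisfiable or every assignment violates at least $\delta m$ clauses.

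\begin{itemize}
\item \textbf{ETH}~\cite{IP01,IPZ01}: for some $c_0>0$, satisfiability of formulas with $m$ clauses cannot be decided in time $O(2^{c_0m})$. By the sparsification lemma~\cite{IPZ01}, this is equivalent to the usual statement in terms of variables.
\item \textbf{Gap-ETH}~\cite{Din16,MR17}: for some $c_0,\delta>0$, $\mathrm{SAT}_\delta$ cannot be solved in time $O(2^{c_0m})$. This follows from the usual statement for formulas with linearly many clauses~\cite[Conjecture~2.5]{CCK17}.
\end{itemize}

The quasilinear PCP theorem~\cite{Din07,BSS08} gives a constant $\delta>0$ and a polynomial-time reduction from satisfiability with $m_0$ clauses to $\mathrm{SAT}_\delta$ with $m\le m_0(\log m_0)^{O(1)}$ clauses. Hence ETH implies that there are constants $\delta,a>0$ such that
\begin{equation}\label{eq:eth}
\mathrm{SAT}_\delta\text{ cannot be solved in time }2^{O(m/(\log m)^a)}.
\end{equation}
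In both settings we may decrease $\delta$, so we take it to be rational.

\section{Reading capacity of transparent sets of channels}\label{sec:capacity}

We use the definitions of~\cite{DW19,SHW26}. Let $\cN=\{\cN^x_{A\to B}\}_{x\in\cX}$ be a set of $K\ge2$ finite-dimensional channels. Let $H$ be a Hamiltonian on $A$, and let $E$ be at least its smallest eigenvalue.

A protocol on $n$ cells assigns a codeword $x^n(w)\in\cX^n$ to each message $w\in\mathcal M$. The reader prepares a state on $AR_1$ and sends $A$ through the first cell. Between cells $i$ and $i+1$ the reader applies a channel $\mathcal A^i_{BR_i\to AR_{i+1}}$, and after the last cell the reader measures. The systems $R_i$ are arbitrary. For every message, the mean energies of the $n$ probes must sum to at most $nE$.

The capacity $R_{H,E}(\cN)$ is the supremum of the rates $\frac1n\log|\mathcal M|$ achievable with vanishing maximal error as $n\to\infty$. It is at least the single-cell rate~\cite{DW19,SHW26}:
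\begin{equation}\label{eq:chi}
R_{H,E}(\cN)\ge\chi_{H,E}(\cN):=\sup_p\ \sup_{\psi_{RA}:\,\Tr[H\psi_A]\le E}I(X;RB)_\omega,
\end{equation}
where $\omega=\sum_xp(x)\proj{x}\otimes\cN^x(\psi_{RA})$. We omit the subscripts when there is no energy constraint.

\begin{definition}
The set $\cN$ is \emph{transparent} if there are an orthonormal basis $\{|y\rangle\}_{y\in\cY}$ of $A$ and classical channels $W_y$ from $\cX$ to a finite set $\cZ$ such that
\begin{equation}
\cN^x(\rho)=\sum_{y\in\cY}\sum_{z\in\cZ}\langle y|\rho|y\rangle\,W_y(z|x)\,\proj{y,z}_B.
\end{equation}
We write $d=|\cY|$, so that $|B|=d|\cZ|$.
\end{definition}

For a prior $p$ and a nonempty set $\cP$ of priors, define
\begin{align}
F_p&:=\sum_yI(p,W_y)\proj{y},\\
V(\cP)&:=\inf_{\lambda\in\mathbb R,\ \mu\ge0}\left\{\lambda+\mu E:\ F_p\le\lambda I+\mu H\quad\forall p\in\cP\right\}.\label{eq:V}
\end{align}
A probe $\rho$ turns a cell into a classical channel $x\mapsto(y,z)$. Since $y$ is independent of $x$, the mutual information of this channel under the prior $p$ is $\Tr[\rho F_p]$.

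\begin{proposition}\label{prop:formula}
If $\cN$ is transparent, then $R_{H,E}(\cN)=V(\cP_{\mathrm{all}})$, where $\cP_{\mathrm{all}}$ is the set of all priors. The capacity is achieved by non-adaptive protocols with product probes.
\end{proposition}

\begin{proof}
We begin with the converse. Let $(\lambda,\mu)$ be feasible for $\cP_{\mathrm{all}}$. Consider a protocol with error at most $\varepsilon$, and let the message $M$ be uniform. The outputs are classical, so we can record the transcript $T_i=(Y_1,Z_1,\ldots,Y_i,Z_i)$ without affecting the protocol.

Let $\sigma^\emptyset$ be the initial state. For a transcript $t$ of length $i-1$, define
\begin{equation}
\sigma^{(t,y,z)}:=\mathcal A^i\!\left(\proj{y,z}_B\otimes\langle y|_A\,\sigma^t\,|y\rangle_A\right),
\end{equation}
where $\mathcal A^n$ is the identity. These operators do not depend on the message. Given $M=w$, the unnormalized state of the reader on the transcript $t$ is $\sigma^t$ multiplied by the scalar $\prod_{j<i}W_{y_j}(z_j|x_j(w))$. The normalized state therefore depends on $t$ alone. In particular, $M\to T_n\to\hat M$ is a Markov chain, where $\hat M$ is the decoded message.

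Let $\rho^t$ be the normalized marginal of $\sigma^t$ on $A$. Then
\begin{equation}
\Pr[Y_i=y,Z_i=z\mid M=w,T_{i-1}=t]=\langle y|\rho^t|y\rangle\,W_y(z|x_i(w)).
\end{equation}
If $p_t$ is the law of $x_i(M)$ given $T_{i-1}=t$, it follows that
\begin{equation}
I(M;Y_iZ_i\mid T_{i-1}=t)=\Tr[\rho^tF_{p_t}]\le\lambda+\mu\Tr[H\rho^t].
\end{equation}
Average over $t$ and sum over $i$. The chain rule and the energy constraint give $I(M;T_n)\le n(\lambda+\mu E)$. By Fano's inequality, $(1-\varepsilon)\log|\mathcal M|\le n(\lambda+\mu E)+1$. Hence $R_{H,E}(\cN)\le\lambda+\mu E$.

For achievability, let $\mathcal K\subset\mathbb R^2$ be the convex hull of the points $(\Tr[H\rho],\Tr[\rho F_p])$, over all states $\rho$ and priors $p$. This set is compact. Suppose that $(e,v)\in\mathcal K$ and $e\le E$. Write $(e,v)$ as a finite convex combination, with weights $a_i$, of points coming from pairs $(\rho_i,p_i)$. Probe $\lfloor a_in\rfloor$ cells with $\rho_i$, and probe the remaining cells with a ground state. This meets the energy constraint for every message. Shannon's coding theorem, applied to each block, achieves the rate $v$. By the minimax theorem~\cite{Sion58},
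\begin{align}
R_{H,E}(\cN)&\ge\max_{(e,v)\in\mathcal K}\ \inf_{\mu\ge0}\,[v+\mu(E-e)]\\
&=\inf_{\mu\ge0}\left[\mu E+\max_p\lambda_{\max}(F_p-\mu H)\right]=V(\cP_{\mathrm{all}}),
\end{align}
which completes the proof.
\end{proof}

\begin{remark}
Taking $\mu=0$ shows that the capacity is at most $\log\min\{K,|\cZ|\}\le\log|B|$. If $H$ is diagonal in the basis $\{|y\rangle\}$, the constraints in~\eqref{eq:V} separate into $\max_pI(p,W_y)\le\lambda+\mu\langle y|H|y\rangle$, one for each $y$. The capacity is then obtained from $d$ Shannon capacities and a linear program.
\end{remark}

\section{Limits on efficiently computable bounds}\label{sec:hard}

We first attach a reading problem to an arbitrary system of sets and estimate its capacity. We then encode a formula in such a system.

\subsection{A reading problem from a system of sets}\label{sec:gadget}

The construction takes the following data:
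\begin{itemize}
\item integers $L\ge2$ and $r\ge1$, and a rational number $\alpha\in(0,1)$;
\item a finite universe $U$;
\item for each letter $x\in\cX$, a set $G_x\subseteq U$ and a \emph{label} $j(x)\in[2^L]$.
\end{itemize}
Set
\begin{equation}\label{eq:ell}
\ell:=\left\lceil\frac{8r\lceil\log L\rceil}{\alpha^2}\right\rceil,\qquad\beta:=e^{-\alpha^2\ell/8}\le L^{-r}.
\end{equation}
The transparent set has $\cY=U^\ell$ and $\cZ=[2^L]\cup\{\perp\}$. Its channels are deterministic:
\begin{equation}\label{eq:cell}
z=\begin{cases}j(x)&\text{if }y\in G_x^\ell,\\ \perp&\text{otherwise.}\end{cases}
\end{equation}
In the first case we say that $x$ \emph{accepts} $y$.

The probe consists of $\ell$ registers with Hilbert space $\mathbb C^U$. Let $|u\rangle$ be the uniform superposition over $U$, and let $Q=\sum_{i=1}^\ell\proj{u}_i$ count the registers that are in this state. Let $P$ be the spectral projector of $Q$ onto the eigenvalues that are at least $(\frac12-\frac\alpha4)\ell$. The Hamiltonian is the projector
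\begin{equation}
H:=I-P.
\end{equation}
For $G\subseteq U$, let $\Pi_G$ be the projector onto the span of the basis vectors in $G$.

\begin{lemma}\label{lem:uncertainty}
Let $G\subseteq U$.
\begin{enumerate}
\item[(a)] If $|G|=|U|/2$, then some unit vector $\psi_G$ with $H\psi_G=0$ satisfies $\langle\psi_G|\Pi_G^{\otimes\ell}|\psi_G\rangle\ge1-\beta$.
\item[(b)] If $|G|\le(1-\alpha)|U|/2$, then every unit vector $\psi$ with $H\psi=0$ satisfies $\langle\psi|\Pi_G^{\otimes\ell}|\psi\rangle\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|G\rangle$ be the uniform superposition over $G$, and let $\phi=|G\rangle^{\otimes\ell}$. Since $|\langle u|G\rangle|^2=1/2$, measuring $Q$ on $\phi$ gives the law $\operatorname{Bin}(\ell,\frac12)$. By~\eqref{eq:hoeffding}, $\Vert P\phi\Vert^2\ge1-\beta$. Put $\psi_G=P\phi/\Vert P\phi\Vert$. Because $\Pi_G^{\otimes\ell}\ge\proj{\phi}$,
\begin{equation}
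\langle\psi_G|\Pi_G^{\otimes\ell}|\psi_G\rangle\ge|\langle\phi|\psi_G\rangle|^2=\Vert P\phi\Vert^2\ge1-\beta.
\end{equation}

(b) Write $g=|G|/|U|$ and $\theta=\frac12-\frac\alpha4$, so that $\theta-g\ge\alpha/4$. The operator inequality $P\le e^{\alpha(Q-\theta\ell)}$ gives
\begin{equation}
\Pi_G^{\otimes\ell}P\,\Pi_G^{\otimes\ell}\le e^{-\alpha\theta\ell}\left(\Pi_G+(e^\alpha-1)\Pi_G\proj{u}\Pi_G\right)^{\otimes\ell}.
\end{equation}
We have $\Vert\Pi_G|u\rangle\Vert^2=g$. By~\eqref{eq:hoeffding}, the norm of the right-hand side is at most
\begin{equation}
e^{-\alpha\theta\ell}\left(1+g(e^\alpha-1)\right)^\ell\le e^{\ell(-\alpha(\theta-g)+\alpha^2/8)}\le\beta.
\end{equation}
The claim follows because $\Vert P\,\Pi_G^{\otimes\ell}P\Vert=\Vert\Pi_G^{\otimes\ell}P\,\Pi_G^{\otimes\ell}\Vert$.
\end{proof}

\begin{proposition}\label{prop:gadget}
Let $\cN$ and $H$ be as above, and let $0\le E\le1/L$.
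\begin{enumerate}
\item[(a)] Suppose that there are $2^L$ letters with distinct labels whose sets all contain one set $G$ of size $|U|/2$. Then $\chi_{H,E}(\cN)\ge L-1$, and a pure probe of zero energy achieves this rate.
\item[(b)] Suppose that every $r$ letters $x_1,\ldots,x_r$ with distinct labels satisfy
\begin{equation}\label{eq:intersect}
|G_{x_1}\cap\cdots\cap G_{x_r}|\le(1-\alpha)|U|/2.
\end{equation}
Then $R_{H,E}(\cN)\le2\log r+12$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $p$ be uniform on the given letters. They all accept every $y\in G^\ell$, so $I(p,W_y)=L$ for such $y$. Lemma~\ref{lem:uncertainty}(a) gives $\langle\psi_G|F_p|\psi_G\rangle\ge(1-\beta)L\ge L-1$.

(b) Fix a prior $p$ and a unit vector $\psi$ with $H\psi=0$. Let $X\sim p$, and independently let $Y$ have the law $|\langle y|\psi\rangle|^2$. Let $Z$ be given by~\eqref{eq:cell}. Write $J=j(X)$, and let $\pi$ be the law of $J$.

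We first show that rare labels are seldom released. For $t>0$, define
\begin{equation}
a_t(y):=\Pr[X\text{ accepts }y\text{ and }\pi(J)\le t].
\end{equation}
Draw $X_1,\ldots,X_r$ independently from $p$. Consider the event that they all accept $y$, that their labels all have $\pi$-mass at most $t$, and that these labels are distinct. At each draw, the labels already used exclude a mass of at most $rt$. The event therefore has probability at least $(a_t(y)-rt)_+^r$, where $(\cdot)_+$ is the positive part.

On the other hand, fixed letters $x_1,\ldots,x_r$ all accept $Y$ exactly when $Y\in(G_{x_1}\cap\cdots\cap G_{x_r})^\ell$. If their labels are distinct, this has probability at most $\beta$, by~\eqref{eq:intersect} and Lemma~\ref{lem:uncertainty}(b). Hence $\EE[(a_t(Y)-rt)_+^r]\le\beta$. Jensen's inequality and~\eqref{eq:ell} give
\begin{equation}\label{eq:rare}
\Pr[Z\ne{\perp},\ \pi(J)\le t]=\EE[a_t(Y)]\le rt+\beta^{1/r}\le rt+\frac1L.
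\end{equation}

Next we bound the entropy of $Z$. Define a distribution on $\cZ$ by $\tau(\perp)=\frac12$ and $\tau(j)=\frac14(\pi(j)+2^{-L})$. Then
\begin{align}
S(Z)\le\EE\!\left[\log\frac1{\tau(Z)}\right]
&\le2+\EE\!\left[\mathbf 1_{Z\ne\perp}\min\left\{L,\log\frac1{\pi(J)}\right\}\right]\\
&=2+\int_0^L\Pr[Z\ne{\perp},\ \pi(J)\le2^{-v}]\,dv\\
&\le3+\int_0^\infty\min\{1,r2^{-v}\}\,dv\\
&=3+\log r+\log e\le\log r+\tfrac92,
\end{align}
where the third line uses~\eqref{eq:rare}. Since $\langle\psi|F_p|\psi\rangle=I(X;Z|Y)\le S(Z)$, we have shown that $PF_pP\le(\log r+\frac92)P$.

It remains to account for probes of positive energy. We have $0\le F_p\le(L+1)I$ and $P+H=I$. Adding the positive operator $(P-H)F_p(P-H)$ to $F_p$ gives
\begin{equation}
F_p\le2PF_pP+2HF_pH\le(2\log r+9)I+2(L+1)H.
\end{equation}
This holds for every prior. By Proposition~\ref{prop:formula}, the capacity is at most $2\log r+9+2(L+1)/L\le2\log r+12$.
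\end{proof}

\subsection{Hardness of distinguishing large from small capacity}

An \emph{instance} is a triple $(\cN,H,E)$ with $\cN$ transparent, and its \emph{size} is $N=K|B|$. The channels and the Hamiltonian are listed explicitly, and all numbers are rationals with $O(\log N)$ bits. Time polynomial in $N$ is thus the same as time polynomial in the number and dimension of the Choi operators.

\begin{definition}
For $\varepsilon\in(0,1)$ and a function $f$, the problem $\mathrm{Read}(\varepsilon,f)$ is to decide which of the following holds for a given instance, promised that exactly one does:
\begin{equation}
\text{\emph{yes:}}\quad\chi_{H,E}(\cN)\ge(1-\varepsilon)\log|B|,\qquad\qquad
\text{\emph{no:}}\quad R_{H,E}(\cN)\le f(N).
\end{equation}
\end{definition}

By~\eqref{eq:chi}, hardness of this problem applies to the single-cell rate, to the capacity, and to every quantity between them.

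\begin{theorem}\label{thm:main}
In each statement below, $c$, $C$, and $s_0$ are suitable positive constants, and $\varepsilon\in(0,1)$ is arbitrary and fixed.
\begin{enumerate}
\item[(i)] Under ETH, $\mathrm{Read}(\varepsilon,C\log\log\log N)$ cannot be solved in polynomial time.
\item[(ii)] Under ETH, $\mathrm{Read}(\varepsilon,2\log\log N)$ cannot be solved in time $N^{O(\log N/(\log\log N)^C)}$.
\item[(iii)] Under Gap-ETH, for every integer $s\ge s_0$, $\mathrm{Read}(\varepsilon,2\log s+12)$ cannot be solved in time $O(N^{cs})$.
\end{enumerate}
The statements remain true for instances in which every $W_y$ is deterministic, $H$ is a projector, $E>0$, and $|B|\le K\le|B|^C$.
\end{theorem}

\begin{proof}
Take $\delta$ from~\eqref{eq:eth} or from Gap-ETH, as appropriate. Consider an input to $\mathrm{SAT}_\delta$ with $m$ clauses, where $m$ is large. For an integer $k$ to be chosen below, set
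\begin{equation}
\alpha=\frac\delta7,\qquad L=\left\lfloor\frac{\alpha k}2\right\rfloor,\qquad r=\left\lceil\frac{4m}{\alpha k}\right\rceil,\qquad E=\frac1L.
\end{equation}
Every choice will have $k\le m$ and $k\to\infty$, so we may assume that $L\ge2$.

\emph{The system of sets.} Independently for each $j\in[2^L]$, draw a list $\mathcal L_j$ of $k$ clauses, uniformly and with replacement. Call the lists \emph{good} if any $r$ of them, with distinct indices, together miss at most $\alpha m$ clauses. A union bound over the indices and over the set of missed clauses shows that the lists fail to be good with probability at most
\begin{equation}
2^{Lr}\,2^m(1-\alpha)^{kr}\le2^{m-\alpha kr/2}\le2^{-m}.
\end{equation}

The formula has $3m$ positions, each occupied by a variable or its negation. Let $U=[3m]\times\{0,1\}$. An element $(o,b)$ proposes the value $b$ for the variable at position $o$.

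The letters are the pairs $x=(j,\xi)\in[2^L]\times\{0,1\}^{3k}$, and the label of $(j,\xi)$ is $j$. The string $\xi$ gives a value to the variable at each of the $3k$ positions of $\mathcal L_j$. Call $x$ \emph{valid} if these values are consistent and satisfy every clause in $\mathcal L_j$. If $x$ is not valid, put $G_x=\emptyset$. If $x$ is valid, let $G_x$ consist of the pairs $(o,b)$ that do not contradict $\xi$. That is, either the variable at $o$ does not occur in $\mathcal L_j$, or $\xi$ gives it the value $b$.

The instance is obtained by applying Section~\ref{sec:gadget} to these data.

\emph{Satisfiable formulas.} Fix a satisfying assignment. Let $G$ be the set of pairs $(o,b)$ that agree with it, so that $|G|=|U|/2$. Restricting the assignment to $\mathcal L_j$ gives a valid letter with label $j$ whose set contains $G$. By Proposition~\ref{prop:gadget}(a),
\begin{equation}\label{eq:yes}
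\chi_{H,E}(\cN)\ge L-1.
\end{equation}

\emph{Formulas far from satisfiable.} Suppose that every assignment violates at least $\delta m$ clauses and that the lists are good. We verify~\eqref{eq:intersect} for $r$ letters with distinct labels. We may assume that they are all valid.

Call a variable \emph{free} if none of the letters gives it a value, and \emph{contested} if two of them give it different values. Let $\phi_{\mathrm f}$ and $\phi_{\mathrm c}$ be the fractions of the $3m$ positions occupied by free and contested variables. Free variables occur only in clauses missed by all $r$ lists, so $\phi_{\mathrm f}\le\alpha$.

Give the free and contested variables arbitrary values, and give every other variable the one value it has received. A clause violated by this assignment is missed by all the lists or contains a contested variable. Hence $\delta m\le\alpha m+3m\phi_{\mathrm c}$, that is, $\phi_{\mathrm c}\ge2\alpha$.

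A position contributes two elements to $\bigcap_iG_{x_i}$ if its variable is free, none if it is contested, and one otherwise. Therefore
\begin{equation}
\frac{|G_{x_1}\cap\cdots\cap G_{x_r}|}{|U|}=\frac{1+\phi_{\mathrm f}-\phi_{\mathrm c}}2\le\frac{1-\alpha}2.
\end{equation}
By Proposition~\ref{prop:gadget}(b),
\begin{equation}\label{eq:no}
R_{H,E}(\cN)\le2\log r+12.
\end{equation}

\emph{Size of the instance.} We have $K=2^{L+3k}$ and $|B|=d(2^L+1)$, where
\begin{equation}
\log d=\ell\log(6m)=O\!\left(\frac mk(\log m)^2\right).
\end{equation}
Each choice of $k$ below makes $\log d=o(k)$. For large $m$ it then follows that
\begin{equation}\label{eq:size}
L-1\ge(1-\varepsilon)\log|B|,\qquad3k\le\log N\le4k,\qquad|B|\le K\le|B|^{8/\alpha}.
\end{equation}
The projector $P$ is a sum of at most $2^\ell\le d$ tensor products of the matrices $\proj{u}$ and $I-\proj{u}$. Its entries are integer multiples of $1/d$. The whole instance can therefore be written down in time $O(N^{c_1})$ for a constant $c_1$.

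By~\eqref{eq:yes}, \eqref{eq:no}, and~\eqref{eq:size}, an algorithm for $\mathrm{Read}(\varepsilon,f)$ solves $\mathrm{SAT}_\delta$ whenever $f(N)\ge2\log r+12$. The error probability is at most $\frac13+2^{-m}$, and a constant number of repetitions brings it below $\frac13$.

\emph{Choice of $k$.} For (i), take $k=\lceil m/(\log m)^a\rceil$, with $a$ as in~\eqref{eq:eth}. Then $r=O((\log m)^a)$ and $\log\log N=\Theta(\log m)$, so $2\log r+12=O(\log\log\log N)$. A polynomial-time algorithm would solve $\mathrm{SAT}_\delta$ in time $2^{O(k)}$, contradicting~\eqref{eq:eth}.

For (ii), take $k=\lceil\sqrt m\,(\log m)^2\rceil$. Then $\log d=O(\sqrt m)$ and $r=o(k)$, so $2\log r+12\le2\log\log N$ for large $m$. If $C\ge a+4$, the stated running time is $2^{O(k^2/(\log m)^C)}\le2^{O(m/(\log m)^a)}$. This again contradicts~\eqref{eq:eth}.

For (iii), take $c_0$ from Gap-ETH, and put $c=c_0\alpha/16$ and $s_0=\max\{4/\alpha,c_1/c\}$. Given $s\ge s_0$, take $k=\lceil4m/(\alpha s)\rceil$, so that $r\le s$. Building the instance and running the algorithm would take time $O(N^{cs})=O(2^{4kcs})=O(2^{c_0m})$, contradicting Gap-ETH.
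\end{proof}

\subsection{Consequences for upper and lower bounds}

Theorem~\ref{thm:main} limits converses and achievable rates separately. In particular, it applies to every information radius that is a valid converse and can be evaluated in polynomial time, whatever divergence defines it.

\begin{corollary}\label{cor:bounds}
Let $R^-$ and $R^+$ be rational-valued functions, computable in polynomial time, such that $R^-\le R_{H,E}\le R^+$ on every instance. Fix $\varepsilon\in(0,1)$ and assume ETH. Then each of the following occurs on arbitrarily large instances with $\log|B|=\Theta(\log N)$:
\begin{enumerate}
\item[(a)] $R_{H,E}=O(\log\log\log N)$, while $R^+\ge(1-\varepsilon)\log|B|$;
\item[(b)] $R^-=O(\log\log\log N)$, while $\chi_{H,E}\ge(1-\varepsilon)\log|B|$.
\end{enumerate}
Under Gap-ETH, $O(\log\log\log N)$ can be replaced by a constant that depends only on the degree of the running time.
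\end{corollary}

\begin{proof}
Take $f$ from Theorem~\ref{thm:main}(i), or from (iii) with $s$ large enough for the given running time. Consider only the restricted instances of that theorem. If $R^+<(1-\varepsilon)\log|B|$ on all large no-instances, then computing $R^+$ solves $\mathrm{Read}(\varepsilon/2,f)$. If $R^->f(N)+1$ on all large yes-instances, then computing $R^-$ solves $\mathrm{Read}(\varepsilon,f)$. Both are excluded by the theorem.
\end{proof}

We say that a number $v$ approximates a quantity $R$ within a factor $\kappa$ if $v\le R\le\kappa v$.

\begin{corollary}\label{cor:ratio}
Assume Gap-ETH. There is a constant $c'>0$ such that, for every sufficiently small fixed $\eta>0$, no algorithm running in time $O(N^{2^{c'/\eta}})$ approximates $R_{H,E}$ within a factor $\eta\log K$ for all large $K$. In particular, no polynomial-time algorithm achieves a factor $o(\log K)$. The same holds for $\chi_{H,E}$.
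\end{corollary}

\begin{proof}
Use the restricted instances of Theorem~\ref{thm:main}(iii), with $\varepsilon=\frac12$ and $s=2^{\lfloor1/(8C\eta)\rfloor}$. On a yes-instance the approximation is at least $\log|B|/(2\eta\log K)\ge1/(2C\eta)$. On a no-instance it is at most $1/(4C\eta)+12$. For small $\eta$ these ranges are disjoint, $s\ge s_0$, and $cs\ge2^{c'/\eta}$ with $c'=1/(16C)$.
\end{proof}

The energy constraint can be dropped if the channels may measure their input in a general way.

\begin{corollary}\label{cor:unconstrained}
Statements (i)--(iii) of Theorem~\ref{thm:main}, and Corollaries~\ref{cor:bounds} and~\ref{cor:ratio}, hold under the same assumptions for the unconstrained quantities $\chi$ and $R$ of sets of quantum-to-classical channels.
\end{corollary}

\begin{proof}
In the reduction, replace $\cN^x$ by $\widetilde\cN^x=\cN^x\circ\mathcal C$, where
\begin{equation}
\mathcal C(\rho)=P\rho P+\Tr[H\rho]\,\proj{u}^{\otimes\ell}.
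\end{equation}
The dimensions are unchanged, and the Choi operators have rational entries with $O(\log N)$ bits. Every output of $\mathcal C$ has zero energy, so $R(\widetilde\cN)\le R_{H,0}(\cN)$. The channel $\mathcal C$ also fixes the probe $\psi_G$. Hence~\eqref{eq:yes} and~\eqref{eq:no} hold for $\chi(\widetilde\cN)$ and $R(\widetilde\cN)$, and the rest of the argument is unchanged.
\end{proof}

\section{Matching semidefinite programs for transparent sets}\label{sec:sdp}

For a finite set $\cP$ of priors, $V(\cP)$ is a semidefinite program with two scalar variables and $|\cP|$ constraints of dimension $d$. By Proposition~\ref{prop:formula}, it is a lower bound on the capacity. We now choose $\cP$ so that it also yields an upper bound. As in~\cite{SHW26}, we measure the cost of a bound by the size of its semidefinite program. The two theorems of this section use no complexity assumption.

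\subsection{Programs of polynomial size}

Let $\mathcal T_s$ be the set of empirical distributions of sequences of $s$ letters, so that $|\mathcal T_s|\le K^s$. Bounding mutual information from below with $s$ sampled inputs is a known device~\cite{OLV18}. We need a multiplicative bound on what it loses.

\begin{theorem}\label{thm:types}
For every transparent set $\cN$, every $H$ and $E$, and every integer $2\le s\le2K$,
\begin{equation}
V(\mathcal T_s)\le R_{H,E}(\cN)\le\frac{18\log(2K)}{\log s}\,V(\mathcal T_s).
\end{equation}
\end{theorem}

\begin{proof}
Put $\kappa=9\log(2K)/\log s\ge9$, $a=1/s$, and $b=1-a$. For $t\ge0$, define
\begin{equation}
f(t)=t\ln t-t+1,\qquad g(t)=t\ln\frac t{at+b}-t+at+b.
\end{equation}
Both functions and their first derivatives vanish at $t=1$, and
\begin{equation}
f''(t)=\frac1t,\qquad g''(t)=\frac1t\left(1+\frac t{s-1}\right)^{-2}.
\end{equation}
On $(0,s]$ we have $f''\le9g''$. Thus $f\le9g$ on $[0,s]$, and $g'(s)\ge\frac19\ln s$. For $s\le t\le2K$, convexity of $g$ gives $f'(t)\le\ln(2K)\le\kappa g'(s)\le\kappa g'(t)$. It follows that
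\begin{equation}\label{eq:scalar}
f(t)\le\kappa g(t)\qquad\text{for all }t\in[0,2K].
\end{equation}

Fix a prior $p$, and let $p'$ be the average of $p$ and the uniform prior. Let $\hat p\in\mathcal T_s$ be the empirical distribution of independent samples $X_1,\ldots,X_s\sim p'$. Let $W$ be any classical channel, and put $\tau=p'W$. Then $W^x\le2K\tau$ for every $x$. Apply~\eqref{eq:scalar} to $t=W(z|x)/\tau(z)$ and average over $z\sim\tau$. The affine terms average to zero, leaving
\begin{equation}
D(W^x\Vert\tau)\le\kappa\,D(W^x\Vert aW^x+b\tau).
\end{equation}
Consequently,
\begin{equation}
\EE\,I(\hat p,W)=\EE\,D(W^{X_1}\Vert\hat pW)\ge\EE\,D(W^{X_1}\Vert aW^{X_1}+b\tau)\ge\frac{I(p',W)}\kappa\ge\frac{I(p,W)}{2\kappa}.
\end{equation}
The equality uses the symmetry of the samples. The first inequality uses convexity of $D$ in its second argument, conditionally on $X_1$. The last uses concavity and nonnegativity of mutual information.

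The law of $\hat p$ does not depend on $W$. Applying the bound to each $W_y$ therefore gives $F_p\le2\kappa\,\EE F_{\hat p}$. If $(\lambda,\mu)$ is feasible for $\mathcal T_s$, then $(2\kappa\lambda,2\kappa\mu)$ is feasible for $\cP_{\mathrm{all}}$. Proposition~\ref{prop:formula} completes the proof.
\end{proof}

For fixed $\eta>0$, take $s=2^{\lceil36/\eta\rceil}$. For all $K\ge s$, this gives a factor $\eta\log K$ with a program of size $N^{2^{O(1/\eta)}}$. By Corollary~\ref{cor:ratio}, under Gap-ETH the exponent must indeed grow exponentially in $1/\eta$.

\subsection{Programs of quasi-polynomial size}

The second set of priors comes from a sampled version of the Blahut--Arimoto iteration~\cite{Ari72,Bla72}. We enumerate all short samples, as is done for approximate Nash equilibria in~\cite{LMM03}.

We use the regret bound for exponential weights~\cite[Theorem~2.2]{CL06}. Let $g_1,\ldots,g_T\colon\cX\to[0,\Gamma]$ be arbitrary functions. Let $w_1$ be the uniform prior, and define priors
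\begin{equation}\label{eq:hedge}
w_{t+1}(x)\propto w_t(x)\exp\!\left(\sqrt{\frac{8\ln K}T}\,\frac{g_t(x)}\Gamma\right).
\end{equation}
Then every prior $p$ satisfies
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\sum_xp(x)g_t(x)\le\frac1T\sum_{t=1}^T\sum_xw_t(x)g_t(x)+\Gamma\sqrt{\frac{\ln K}{2T}}.
\end{equation}

\begin{theorem}\label{thm:quasi}
Let $\cN$ be transparent, let $1/K\le\eta\le1$, and put $T=\lceil32\eta^{-2}\ln K\rceil$. There is an explicit set $\cP_\eta$ of at most $Td^{T-1}$ priors such that, for every $H$ and $E$,
\begin{equation}
V(\cP_\eta)\le R_{H,E}(\cN)\le V(\cP_\eta)+\eta\log K.
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma=\eta/4$ and $\Gamma=4\log K$. For a sequence $y_1,\ldots,y_T\in\cY$, run~\eqref{eq:hedge} with
\begin{equation}
p_t(x)=(1-\gamma)w_t(x)+\frac\gamma K,\qquad g_t(x)=D(W_{y_t}^x\Vert p_tW_{y_t}).
\end{equation}
This is allowed because $0\le g_t(x)\le\log(1/p_t(x))\le\log(4K^2)\le\Gamma$. The prior $p_t$ depends only on $y_1,\ldots,y_{t-1}$. Let $\cP_\eta$ be the set of all priors $p_t$ obtained in this way, for $t\le T$.

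Fix a prior $p$. By~\eqref{eq:mi} and the inequality $(1-\gamma)w_t\le p_t$,
\begin{align}
I(p,W_{y_t})&\le\sum_xp(x)g_t(x),\\
\sum_xw_t(x)g_t(x)&\le\frac{I(p_t,W_{y_t})}{1-\gamma}\le I(p_t,W_{y_t})+\frac\eta2\log K.
\end{align}
The last term in~\eqref{eq:regret} is also at most $\frac\eta2\log K$. Hence
\begin{equation}\label{eq:online}
\frac1T\sum_tI(p,W_{y_t})\le\frac1T\sum_tI(p_t,W_{y_t})+\eta\log K.
\end{equation}

Now let $(\lambda,\mu)$ be feasible for $\cP_\eta$, and let $\rho$ be any state. Draw the $y_t$ independently from the distribution $\langle y|\rho|y\rangle$. Since $p_t$ is independent of $y_t$, taking expectations in~\eqref{eq:online} gives
\begin{equation}
\Tr[\rho F_p]\le\frac1T\sum_t\EE\Tr[\rho F_{p_t}]+\eta\log K\le\lambda+\mu\Tr[\rho H]+\eta\log K.
\end{equation}
Thus $(\lambda+\eta\log K,\mu)$ is feasible for $\cP_{\mathrm{all}}$, and Proposition~\ref{prop:formula} applies.
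\end{proof}

For a small constant $\eta$, this program has size $N^{O(\log N)}$ and separates the two cases on the large restricted instances of Theorem~\ref{thm:main}. Its exponent matches that of Theorem~\ref{thm:main}(ii) up to a power of $\log\log N$. This is also why we use ETH: an NP-hardness result for the same gap would lead to quasi-polynomial algorithms for NP.

\section{An unconditional example}\label{sec:example}

For the two converses of~\cite{SHW26}, a gap like that of Corollary~\ref{cor:bounds}(a) can be exhibited directly. Define
\begin{equation}
\Delta_{H,E}(\cN):=\inf_{\mathcal S}\ \max_{x\in\cX}\ \sup_{\rho:\,\Tr[H\rho]\le E}D(\cN^x(\rho)\Vert\mathcal S(\rho)),
\end{equation}
where $\mathcal S$ ranges over all channels from $A$ to $B$. Both converses are at least $\Delta_{H,E}(\cN)$, for the following reasons.

The bound of~\cite[Theorem~1]{SHW26} is the infimum of $\lambda+\mu E$ over channels $\mathcal S$ and numbers $\lambda$ and $\mu\ge0$ such that $O_x\le\lambda I+\mu H$ for all $x$. Here $O_x$ is the transposed partial trace of the operator relative entropy of the Choi operators of $\cN^x$ and $\mathcal S$. The input-dependent chain rule stated in~\cite[Section~II]{SHW26}, applied to two equal inputs, gives $D(\cN^x(\rho)\Vert\mathcal S(\rho))\le\Tr[\rho O_x]$. This is at most $\lambda+\mu E$ when $\Tr[H\rho]\le E$.

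The bound of~\cite[Proposition~2]{SHW26} is an infimum over classical--quantum channels $\mathcal S$ of a supremum over admissible probes $\rho$. Its objective is
\begin{equation}
\sum_y\langle y|\rho|y\rangle\max_xD\big(\cN^x(\proj{y})\,\big\Vert\,\mathcal S(\proj{y})\big).
\end{equation}
By joint convexity, this is at least $\max_xD(\cN^x(\rho)\Vert\mathcal S(\rho))$.

The example below takes its sets from an error-correcting code, so that the states $|G_x\rangle$ are the quantum fingerprints of~\cite{BCWW01}.

\begin{proposition}\label{prop:example}
For every sufficiently large integer $L$, there are a transparent set of $K=2^L$ deterministic channels and a projector $H$ such that, for all $0\le E\le1/L$,
\begin{equation}
R_{H,E}(\cN)\le14,\qquad\Delta_{H,E}(\cN)\ge\log K-O\!\left((\log\log K)^2\right).
\end{equation}
\end{proposition}

\begin{proof}
A Hamming ball of radius $2L$ in $\{0,1\}^{8L}$ has at most $2^{8Lh_2(1/4)}\le2^{7L}$ points, where $h_2$ is the binary entropy. We can therefore choose greedily $2^L$ words $c^x$, indexed by $x\in[2^L]$, at pairwise distance at least $2L$. Apply Section~\ref{sec:gadget} with
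\begin{equation}
U=[8L]\times\{0,1\},\quad G_x=\{(o,c^x_o):o\in[8L]\},\quad j(x)=x,\quad r=2,\quad\alpha=\tfrac14.
\end{equation}
Two different sets meet in at most $6L=(1-\alpha)|U|/2$ points. Proposition~\ref{prop:gadget}(b) gives $R_{H,E}(\cN)\le14$. Moreover, $\log d=\ell\log(16L)=O((\log L)^2)$.

Now fix a channel $\mathcal S$, and let $\Lambda_x$ be the projector onto the outputs with $z=x$. Since $\sum_x\Tr[\Lambda_x\mathcal S(I)]\le d$, some $x$ has $\Tr[\Lambda_x\mathcal S(I)]\le d\,2^{-L}$. Let $\rho=\proj{\psi_{G_x}}$ be the zero-energy probe from Lemma~\ref{lem:uncertainty}(a). Then
\begin{equation}
\Tr[\Lambda_x\cN^x(\rho)]\ge1-\frac1L,\qquad\Tr[\Lambda_x\mathcal S(\rho)]\le d\,2^{-L}.
\end{equation}
Data processing under the measurement $\{\Lambda_x,I-\Lambda_x\}$ gives
\begin{equation}
D(\cN^x(\rho)\Vert\mathcal S(\rho))\ge\left(1-\frac1L\right)(L-\log d)-1\ge L-\log d-2,
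\end{equation}
as required.
\end{proof}

Both converses allow the probe to depend on the letter being read. In this example every letter has a zero-energy probe that reveals it, but no zero-energy probe is likely to be accepted by two letters at once.

\section{Discussion}

\textbf{Summary:} Under randomized ETH, no polynomial-time upper or lower bound on the energy-constrained reading capacity improves appreciably, in the worst case, on the trivial bounds $\log|B|$ and $0$. The hard instances are classical channels for which the capacity is single-letter and adaptivity is useless. The difficulty lies in choosing the prior and the probe together when the Hamiltonian does not commute with the measurement made by the channels.

For transparent sets, the lower bounds are met by explicit semidefinite programs. Every factor $\eta\log K$ with $\eta>0$ fixed is attainable at polynomial size for large $K$, and under randomized Gap-ETH no factor $o(\log K)$ is attainable in polynomial time. These are worst-case statements about growing alphabets and dimensions. They do not limit the accuracy of the bounds of~\cite{SHW26} on small examples.

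\textbf{Future directions:} Theorem~\ref{thm:quasi} uses the fact that the mutual information of a transparent set is linear in the probe. We do not know whether the single-cell rate of general quantum channels can be approximated within $\eta\log K$ in quasi-polynomial time.

Our Hamiltonian is a threshold function of a sum of single-register projectors, and its ground space is highly degenerate. It would be interesting to know how hard the problem remains when the Hamiltonian is itself a sum of single-register terms.

\begin{thebibliography}{99}
\bibitem{Pir11} S.~Pirandola, Quantum reading of a classical digital memory, Phys. Rev. Lett. \textbf{106}, 090504 (2011).
\bibitem{PLGMB11} S.~Pirandola, C.~Lupo, V.~Giovannetti, S.~Mancini, and S.~L.~Braunstein, Quantum reading capacity, New J. Phys. \textbf{13}, 113012 (2011).
\bibitem{DW19} S.~Das and M.~M.~Wilde, Quantum reading capacity: General definition and bounds, IEEE Trans. Inf. Theory \textbf{65}, 7566 (2019), arXiv:1703.03706.
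\bibitem{SHW26} V.~Singh, Z.~Huang, and M.~M.~Wilde, Efficiently computable bounds on the energy-constrained quantum reading capacity, arXiv:2610.08945 (2026).
\bibitem{PW26} V.~Pascual Abraldes and A.~Winter (2026), as reported in~\cite{SHW26}.
\bibitem{BS07} S.~Beigi and P.~W.~Shor, On the complexity of computing zero-error and Holevo capacity of quantum channels, arXiv:0709.2090 (2007).
\bibitem{HM13} A.~W.~Harrow and A.~Montanaro, Testing product states, quantum Merlin--Arthur games and tensor optimization, J. ACM \textbf{60}, 3 (2013).
\bibitem{Xiao26} M.~Xiao, The uncomputability of quantum capacity, arXiv:2612.19998 (2026).
\bibitem{FGLSS96} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy, Interactive proofs and the hardness of approximating cliques, J. ACM \textbf{43}, 268 (1996).
\bibitem{Zuc96} D.~Zuckerman, On unapproximable versions of NP-complete problems, SIAM J. Comput. \textbf{25}, 1293 (1996).
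\bibitem{CCK17} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan, From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more, arXiv:1708.04218 (2017).
\bibitem{BT09} H.~Blier and A.~Tapp, All languages in NP have very short quantum proofs, in Proc. ICQNM (2009).
\bibitem{CD10} J.~Chen and A.~Drucker, Short multi-prover quantum proofs for SAT without entangled measurements, arXiv:1011.0716 (2010).
\bibitem{Hoe63} W.~Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
\bibitem{IP01} R.~Impagliazzo and R.~Paturi, On the complexity of $k$-SAT, J. Comput. Syst. Sci. \textbf{62}, 367 (2001).
\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. \textbf{63}, 512 (2001).
\bibitem{Din16} I.~Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128 (2016).
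\bibitem{MR17} P.~Manurangsi and P.~Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in Proc. ICALP (2017).
\bibitem{Din07} I.~Dinur, The PCP theorem by gap amplification, J. ACM \textbf{54}, 12 (2007).
\bibitem{BSS08} E.~Ben-Sasson and M.~Sudan, Short PCPs with polylog query complexity, SIAM J. Comput. \textbf{38}, 551 (2008).
\bibitem{Sion58} M.~Sion, On general minimax theorems, Pacific J. Math. \textbf{8}, 171 (1958).
\bibitem{OLV18} A.~van den Oord, Y.~Li, and O.~Vinyals, Representation learning with contrastive predictive coding, arXiv:1807.03748 (2018).
\bibitem{Ari72} S.~Arimoto, An algorithm for computing the capacity of arbitrary discrete memoryless channels, IEEE Trans. Inf. Theory \textbf{18}, 14 (1972).
\bibitem{Bla72} R.~E.~Blahut, Computation of channel capacity and rate-distortion functions, IEEE Trans. Inf. Theory \textbf{18}, 460 (1972).
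\bibitem{LMM03} R.~J.~Lipton, E.~Markakis, and A.~Mehta, Playing large games using simple strategies, in Proc. ACM Conference on Electronic Commerce (2003).
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games} (Cambridge University Press, 2006).
\bibitem{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de Wolf, Quantum fingerprinting, Phys. Rev. Lett. \textbf{87}, 167902 (2001).
\end{thebibliography}

\end{document}
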